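# The Cost of Many Environments in Multiple-Environment MDPs with Parity Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of controlling a multiple-environment Markov decision process (MEMDP) with $n$ states grows with the number $k$ of environments. Pure strategies with memory $nk2^k$ are known to suffice for almost-sure parity, and memory $2^{k/2}$ is known to be necessary. We show that pure strategies may need $(1-o(1))\sqrt{k/2\pi}\cdot 2^k$ memory states at a single state of an MEMDP with $O(k^2)$ states. This exceeds the number of sets of environments. We prove a matching upper bound per state, including the constant, whenever $n=2^{o(k)}$.

We also solve the value-1 problem in time $2^k$ up to a polynomial factor. Under the Strong Exponential Time Hypothesis, the base 2 is optimal for this problem and for almost-sure winning.

Finally, we construct MEMDPs with nine states and arbitrarily many environments in which discarding any fraction $x$ of the environments raises the value by at least $x/35$. Thus the known reduction of the number of environments for almost-sure winning has no analogue for approximating the value.

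## 1 Introduction

We consider a decision-maker who controls a Markov decision process (MDP) and sees its states, but only knows that its transition function belongs to a given finite list. The members of the list are called environments, and the model is a multiple-environment MDP (MEMDP) [12]. One strategy has to perform well in all environments.

Three problems have been studied for parity objectives. The almost-sure problem asks for winning probability 1. The limit-sure problem, or value-1 problem, asks for winning probability arbitrarily close to 1. The gap problem asks for an approximation of the best probability that can be guaranteed.

With two environments, the first two problems are solvable in polynomial time [12]. In general, almost-sure winning is PSPACE-complete [14, 13]. Chatterjee, Doyen, Raskin and Sankur [5] proved that limit-sure winning is PSPACE-complete as well, and solved the gap problem in double exponential space. Bordais and Raskin [4] improved the latter bound to exponential space, and to polynomial space for probabilities written in unary.

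The results of [5] raise three questions about the number $k$ of environments. Let $n$ be the number of states and $A$ the set of actions.

- Pure strategies with memory $nk2^k$ suffice for almost-sure winning. The best lower bound we know of is $2^{k/2}$ [14, Theorem 4]. How much memory is needed?
- Up to polynomial factors, the time bounds are $2^k$ for almost-sure winning and $4^k$ for limit-sure winning. What is the right base?
- For almost-sure winning, all but $2^{n^2|A|}$ environments can be discarded. Can environments also be discarded when approximating the value?

A card game illustrates the first question. A dealer has a secret card from a deck of $k$ cards, and shows once a hand of about $k/2$ cards that contains it. In every round, the player names a hand of the same size, and loses if the secret card is not in it. She then points at one card. If it is the secret card, she wins with probability $1/2$. If she does not win, a new round starts.

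A randomized strategy only has to remember the hand. A pure strategy must also remember which card to point at next, and nothing that it observes after the deal can replace this counter. It therefore needs about $\frac k2\binom{k}{k/2}$ memory states. Our main result is that this game is asymptotically the worst case, unless the number of states is exponential in $k$. Let

$$\mu_k=k\binom{k-1}{\lfloor k/2\rfloor}=(1+o(1))\sqrt{\frac{k}{2\pi}}\;2^k .$$

In this paper, we give the following answers.

**(a)** Pure almost-sure winning strategies may need $\mu_k$ memory states at one state of the MEMDP. Conversely, $(1+o(1))\mu_k$ per state suffice if $n=2^{o(k)}$, and $k2^{k-1}$ per state always suffice. With memory counted as in [5], the optimal replacement for $nk2^k$ is $(1+o(1))\,n\mu_k$, provided that $k^2=o(n)$ and $n=2^{o(k)}$ (Theorem 6).

**(b)** The limit-sure problem is solvable in time $2^k$ times a polynomial. For both the limit-sure and the almost-sure problem, a smaller base would refute the Strong Exponential Time Hypothesis. Saving even a superpolynomial factor in $k$ would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Theorem 9).

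**(c)** On a fixed set of nine states, preserving the value within $\varepsilon$ may require keeping a fraction $1-35\varepsilon$ of the environments (Theorem 11).

The most delicate step is to show that the card game is a worst case. A strategy may forget that some environments have been excluded, as long as it can still win against the larger set. It is tempting to store only maximal winning sets, which form an antichain. Antichains do govern memory for safety conditions [6], but a strategy that forgets too much may never make progress, as is known from games of imperfect information [3]. We select additional sets that restore progress, with few of them below any one maximal set. We count them with Lubell's random chains [10], obtaining a bound in the spirit of those for fork-free set families [7]. The card game builds on the two-stage construction of [14], and our strategies cycle through the environments as in [5].

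In conclusion, the term $2^k$ in the bounds of [5] cannot be improved for memory and, conditionally, for time. For memory, the remaining polynomial factor is determined exactly in the range stated in (a). For arbitrarily large state spaces, our per-state bounds still differ by a factor $O(\sqrt k)$.

## 2 Definitions

### 2.1 Multiple-Environment MDPs

An *MEMDP* is a tuple $M=\langle Q,(A_q)_{q\in Q},(\delta_e)_{e\in E}\rangle$. Here $Q$ is a set of $n$ states, $A_q$ is a finite nonempty set of actions, and $E=\{1,\dots,k\}$ is the set of environments. For $a\in A_q$, $\delta_e(q,a)$ is a probability distribution on $Q$. An MDP is an MEMDP with one environment. We write $M[K]$ for the restriction of $M$ to a nonempty set $K\subseteq E$, $|M|$ for the size of its encoding, and $\nu$ for its least positive probability.

For a transition $t=(q,a,q')$, let
$$K_t=\{e\in E\mid \delta_e(q,a)(q')>0\}.$$

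**Strategies and objectives.** A strategy maps histories to distributions over available actions. It is *pure* if these distributions are Dirac. Given priorities $Q\to\mathbb N$, a run satisfies the *parity objective* if the least priority seen infinitely often is even. In all our examples the objective is to reach a sink $q_{\sf win}$, which is a special case, and $q_{\sf lose}$ is another sink.

A strategy *wins with probability at least $\alpha$* if it does so in every environment. The *value* $\mathrm{Val}(M)$ from a given initial state is the supremum of such $\alpha$. The state is *limit-sure winning* if the value is 1, and *almost-sure winning* if some strategy wins with probability 1.

**End-components.** An *end-component* of an MDP is a set of state-action pairs that is closed under successors and strongly connected. We use the following standard facts about finite MDPs [1].

- Under every strategy, the pairs played infinitely often almost surely form an end-component.
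- An end-component with even least priority is almost-sure winning.
- The almost-sure winning states for parity are computable in polynomial time, and one pure memoryless strategy wins almost surely from all of them.

### 2.2 Memory

A *controller* is a finite set of nodes, each located at a state, with an initial node. A node located at $q$ carries a distribution over $A_q$. For every action $a\in A_q$ and state $q'$, it also has a successor node located at $q'$. A controller defines a strategy in the obvious way. Its *width* is the largest number of nodes located at one state. When we describe a controller, successors that are never used are arbitrary, and states without a node receive a dummy node.

The width is the number of memory states needed when a memory update may read the whole transition $(q,a,q')$. In [5], the update reads only $a$ and $q'$: a strategy has *memory* $m$ if its choices depend only on the current state and on the class of the history in a right congruence of index $m$. We reserve the word memory for this measure in formal statements. A strategy with memory $m$ gives a controller of width at most $m$. A controller of width $w$ gives a strategy with memory at most $nw$.

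We assume $k\ge2$ and write $\beta_k=\binom{k-1}{\lfloor k/2\rfloor}$, so that $\mu_k=k\beta_k$. By Sperner's theorem, an antichain of subsets of $E$ that all contain a given environment has at most $\beta_k$ members. Logarithms are in base 2, and $H$ is the binary entropy function.

## 3 Almost-Sure Winning

We first analyse the card game, and then show that no MEMDP with subexponentially many states needs asymptotically larger controllers.

### 3.1 Lower Bounds

Let $m=\lfloor k/2\rfloor+1$, so that $m\binom km=\mu_k$. A *hand* is a subset of $E$ of size $m$.

The *grid* has vertices $(i,c)$ with $0\le c\le m$ and $0\le i-c\le k-m$. From $(i,c)$, an edge "keep $i+1$" leads to $(i+1,c+1)$ and an edge "skip $i+1$" leads to $(i+1,c)$, whenever these vertices exist. The paths from $(0,0)$ to $(k,m)$ correspond to the hands.

The MEMDP $G_k$ consists of two copies of the grid and the two sinks. It starts at the first vertex of the first copy.

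1. **Deal.** In the first copy there is a single action. From $(i,c)$ it follows the keep edge with probability $(m-c)/(k-i)$, and the skip edge otherwise. This selects a uniformly random hand. In environment $e$, the edges "skip $e$" are redirected to $q_{\sf win}$.
2. **Claim.** The last vertex of the first copy is also the first vertex $h$ of the second copy. In the second copy, the player chooses the edges. In environment $e$, the edges "skip $e$" are redirected to $q_{\sf lose}$.
3. **Try.** The last vertex of the second copy has an action $\mathit{try}_f$ for each $f\in E$. In environment $f$, it leads to $q_{\sf win}$ or to $h$, each with probability $1/2$. In the other environments it leads to $h$.

Thus $h$ is reached along the deal $K$ with probability $1/\binom km\ge 2^{-k}$ in each environment of $K$, and with probability 0 in the others. The MEMDP has $O(k^2)$ states. The player wins almost surely by always claiming the dealt hand and trying its elements in turn.

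**Lemma 1.** *The following hold in $G_k$.*

1. *A pure controller that wins with probability greater than $1-4^{-k}$ has at least $\mu_k$ nodes at $h$.*
2. *For $0\le\varepsilon\le1/8$, a controller that wins with probability at least $1-\varepsilon$ has at least $\frac12\binom km2^{-H(4\varepsilon)k}$ nodes at $h$.*

*Proof.* (1) Starting from a node $v$ at $h$, follow the controller along the edges of the grid. This determines a claimed hand $C(v)$, a tried environment, and the next node at $h$. Fix a hand $K$. Let $v_1$ be the node reached after the deal $K$, and let $v_2,v_3,\dots$ be the subsequent nodes at $h$.

Suppose that $C(v_i)\ne K$ for some $i\le m$. Take the least such $i$ and some $e\in K\setminus C(v_i)$. In environment $e$, the node $v_i$ is reached with probability at least $2^{-k}2^{-(m-1)}>4^{-k}$, and the play is then lost. This is impossible, so $v_1,\dots,v_m$ all claim $K$.

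Suppose that two of these nodes coincide. Then the whole sequence contains fewer than $m$ nodes, so some $e\in K$ is never tried. In environment $e$ the deal $K$ never leads to a win, which is again impossible. Hence every hand is claimed by at least $m$ distinct nodes.

(2) Let $K$ be a uniformly random hand and $v(K)$ the node reached after the deal $K$. Let $C$ be the random hand obtained by following the controller from $v(K)$ along the grid. The losing probability, averaged over the environments, is at least $\mathbb E|K\setminus C|/k$.

The distribution of $C$ depends on $K$ only through $v(K)$. We can therefore fix one hand $C(v)$ for each node $v$ so that $\mathbb E|K\setminus C(v(K))|\le\varepsilon k$. By Markov's inequality, at least half of the hands $K$ are within Hamming distance $4\varepsilon k$ of $C(v(K))$. A ball of this radius contains at most $2^{H(4\varepsilon)k}$ sets. ∎

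A randomized controller wins $G_k$ almost surely with width $\binom km$, by storing the hand and trying a random element. So purity costs a factor $m>k/2$ in this example. By the second item, the base of the exponential tends to 2 as $\varepsilon\to0$, even for randomized controllers and errors that do not depend on $k$.

If updates cannot read the source state, a factor $n$ is needed as well.

**Lemma 2.** *For all large $k$ and all $N\ge2$, there is an almost-sure winning MEMDP with $k$ environments and $N+O(k^2+\log N)$ states in which every pure almost-sure winning strategy has memory at least $(1-O(\frac{\log k}{k}))N\mu_k$.*

*Proof.* Fix disjoint sets $Z_0,Z_1\subseteq E$ of size $z=\lceil\log k\rceil$. In $G_k$, insert a chain $h_0,\dots,h_{N-1}$ before $h$, so that all transitions that entered $h$ now enter $h_0$. The states of the chain share a single action $a$.

Outside $Z_0\cup Z_1$, this action moves along the chain. In an environment of $Z_c$, it does so with probability $1/2$. Otherwise it moves from $h_i$ to a test state $s_{j,b}$, where $j$ is a uniformly random position among $\lceil\log N\rceil$ bits, and $b$ is $c$ plus the $j$-th bit of $i$, modulo 2. In a test state the player names a bit $c'$. She wins if the environment is in $Z_{c'}$, and loses otherwise. The history determines the correct answer, so the MEMDP is almost-sure winning.

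Fix a pure almost-sure winning strategy and a right congruence for it. Call a hand *mixed* if it meets both $Z_0$ and $Z_1$. The fraction of hands that are not mixed is at most $2\cdot2^{-z}\le2/k$.

After the deal $K$, the strategy must claim $K$ in every round, and it must eventually try every $f\in K\setminus(Z_0\cup Z_1)$. For each mixed $K$, each such $f$, and each $i$, choose the history that ends at $h_i$ in a round where $f$ is tried. This history has positive probability in every environment of $K$. We show that the chosen histories are pairwise inequivalent.

Two of them that end at the same state are followed by different claims or different tries, so they are inequivalent. Now take two that end at $h_i\ne h_{i'}$, with hands $K$ and $K'$. Choose a position $j$ where $i$ and $i'$ differ, and let $b$ be the $j$-th bit of $i$. Extend both histories by $a\,s_{j,b}$. The first extension is possible in an environment of $K\cap Z_0$, and the second in an environment of $K'\cap Z_1$. They require different answers, so the two histories are inequivalent.

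The index of the congruence is thus at least $N(m-2z)(1-2/k)\binom km$. ∎

### 3.2 Strategies That Forget

Fix an arbitrary MEMDP with a parity objective. A pair $(q,K)$ with $\varnothing\ne K\subseteq E$ is *winning* if $q$ is almost-sure winning in $M[K]$. Its *size* is $|K|$. We write $(q,K)\le(q,K')$ if $K\subseteq K'$. Passing from the first pair to the second amounts to forgetting information.

An action $a$ is *safe* at $(q,K)$ if $(q',K\cap K_t)$ is winning for every transition $t=(q,a,q')$ with $K\cap K_t\ne\varnothing$. For $e\in E$, let $V_e$ be the set of winning pairs whose set contains $e$. Define an MDP on $V_e$ with the safe actions, in which a transition $t=(q,a,q')$ leads from $(q,K)$ to $(q',K\cap K_t)$ with probability $\delta_e(q,a)(q')$. Pairs inherit the priorities of their states.

Every pair $(q,K)\in V_e$ is almost-sure winning in this MDP. Indeed, let $\sigma$ win almost surely from $q$ in $M[K]$. A history consistent with $\sigma$ has positive probability in each environment of $K$ in which all its transitions are possible. The continuation of $\sigma$ must therefore win almost surely in all those environments. Hence $\sigma$ plays only safe actions, and it wins almost surely in environment $e$.

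Fix a pure memoryless strategy $\tau_e$ that wins almost surely from all of $V_e$. Write $v\to w$ for the edges of the resulting Markov chain. Sets can only shrink along these edges, and every bottom strongly connected component has even least priority.

Let $P\subseteq V_e$. A pair $v$ is *settled* in $P$ if all pairs reachable from $v$, including $v$, belong to $P$ and have the same set as $v$. A *$P$-route* of length $s$ from $v$ to $w$ is a sequence in $V_e$ of the form
$$v\le u_1\to v_1\le u_2\to v_2\le\dots\le u_s\to v_s\le w,\qquad u_1,\dots,u_s\in P.$$
A route of length 0 is just $v\le w$. Routes can be concatenated. Routes and settled pairs persist when $P$ grows.

We call $P$ a *plan for $e$* if every $v\in V_e$ has a $P$-route to a settled pair. For example, $V_e$ is a plan, because the pairs in bottom components are settled in $V_e$.

**Lemma 3.** *Let $P_e$ be a plan for each $e\in E$, and let $(q_0,E)$ be winning. Then some pure controller wins almost surely from $q_0$ and has width at most $\max_q\sum_{e\in E}|\{K\mid(q,K)\in P_e\}|$.*

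*Proof.* For $v\in V_e$, let $d_e(v)$ be the least length of a $P_e$-route from $v$ to a settled pair. We choose a representative $r_e(v)\in P_e$ as follows. If $v$ is settled, let $r_e(v)=v$. Otherwise take a shortest route, and let $r_e(v)$ be its pair $u_1$, or its settled endpoint if the length is 0.

Then $v\le r_e(v)$ and $d_e(r_e(v))=d_e(v)$. Moreover, $r_e(v)$ is either settled or has an edge to a pair with smaller $d_e$.

The nodes of the controller are the pairs $(e,r_e(v))$ with $e\in E$ and $v\in V_e$. We call $e$ the *phase*. The initial node is $(1,r_1(q_0,E))$. At a node $(e,u)$ with $u=(q,K)$, the controller plays $\tau_e(u)$. Suppose that it observes a transition $t$ to $q'$ with $K\cap K_t\neq\varnothing$. The pair $w=(q',K\cap K_t)$ is winning, because the action is safe.

- If $e\in K_t$, and either $u$ is settled or $d_e(w)<d_e(u)$, the phase continues at $(e,r_e(w))$.
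- Otherwise a new phase starts at $(e',r_{e'}(w))$. Here $e'$ is the first element of $K\cap K_t$ after $e$ in cyclic order, possibly $e$ itself.

Fix the true environment $f$. It always belongs to the stored set, so the cyclic order never skips it. Whenever phase $f$ starts, the controller reaches a settled pair within that phase with probability at least $\nu^{|V_f|}$. From then on the phase never ends, since every observed transition $t$ has $f\in K_t$. Therefore, almost surely, there are only finitely many phases.

Let $e$ be the last phase, which need not be $f$. During this phase $d_e$ decreases strictly until a settled pair is reached. Afterwards all pairs are settled, $r_e$ leaves them unchanged, and the stored set is a constant $K\ni f$.

Every edge of the chain of $\tau_e$ that leaves such a pair preserves $K$. Its transition $t$ thus satisfies $f\in K\subseteq K_t$, and has positive probability in environment $f$. Consequently, almost surely, the pairs visited infinitely often are closed under $\to$. They form a bottom component of the chain, whose least priority is even. ∎

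### 3.3 Small Plans

The following lemma tells us what to aim for when choosing a plan.

**Lemma 4.** *Let $\mathcal F$ be a family of subsets of a set of size $N\ge1$. Suppose that every member of $\mathcal F$ contains at most $\ell$ members of $\mathcal F$ of each size. Then*
$$|\mathcal F|\le\Big(1+\frac{16\ell}{N}\Big)\binom{N}{\lfloor N/2\rfloor}+2^N\exp(-N/8).$$

*Proof.* By Hoeffding's inequality, at most $2^N\exp(-N/8)$ sets have size less than $N/4$. Let $\mathcal F'$ consist of the other members of $\mathcal F$. Let $X$ be the number of members of $\mathcal F'$ on a uniformly random maximal chain of subsets. Then $\mathbb E X\ge|\mathcal F'|/\binom N{\lfloor N/2\rfloor}$.

Condition on the largest member of $\mathcal F'$ on the chain being a given set of size $s\ge N/4$. The part of the chain below this set is still uniform. The expected number of further members is thus at most
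$$\ell\sum_{i=1}^{s-1}\binom si^{-1}\le\frac{4\ell}{s}\le\frac{16\ell}N .$$
For the first inequality, the two extreme terms are $1/s$, and each other term is at most $1/\binom s2$. Hence $\mathbb EX\le1+16\ell/N$. ∎

To construct a plan, we let groups of maximal pairs share one route. A route is extended only until it can be handed over to another group. Always extending the route of a smallest group bounds the number of extensions below each maximal pair.

**Lemma 5.** *Every environment $e$ has a plan with at most $\big(1+O(\frac{\log(nk)}k)\big)\beta_k$ pairs at each state.*

*Proof.* Call the maximal elements of $(V_e,\le)$ *sources*. By Sperner's theorem there are at most $n\beta_k$ of them. We maintain a set $P$ and a partition of the sources into groups, with the following invariant.

- In a *finished* group, every source has a $P$-route to a settled pair.
- Every other group has a *head* in $V_e$, to which each of its sources has a $P$-route.

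Initially $P$ is empty, and every source forms a group with itself as head.

**Construction.** We proceed in rounds $j=k,k-1,\dots,1$. At the start of round $j$, all heads have size at most $j$. An unfinished group is *active* if its head has size $j$. While there is an active group, we perform the following step.

Choose an active group $G$ with the fewest sources. Call a pair a *stop* if it has size less than $j$, or if it lies below a source outside $G$.

1. Suppose that a stop is reachable from the head of $G$ along $\to$. Take a shortest path to a stop $w$, and add all its pairs except $w$ to $P$.
   - If $w$ lies below a source of another group $G'$, merge $G$ into $G'$. The merged group keeps the head of $G'$, or is finished if $G'$ is.
   - Otherwise $w$ has size less than $j$, and becomes the head of $G$.
2. Suppose that no stop is reachable. Add all pairs reachable from the head to $P$. They all have size $j$, and hence the same set as the head. The head is now settled, and $G$ becomes finished.

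Each step preserves the invariant and decreases the number of active groups. There are no pairs of size 0, so all groups are finished after round 1. Every pair lies below a source, so the final set $P$ is a plan.

No pair added in a step is a stop. Therefore:

$(*)$ The pairs added in one step of round $j$ all have the same set, of size $j$. All sources above them belong to the chosen group.

**Counting.** Let $\ell=\lceil\log(nk^2)\rceil$. A step is *light* if the chosen group has fewer than $2^\ell$ sources, and *heavy* otherwise.

At the first heavy step of a round, every active group has at least $2^\ell$ sources. There are then at most $n\beta_k/2^\ell\le\beta_k/k^2$ active groups, which bounds the number of remaining steps in the round. By $(*)$, the heavy steps of all rounds together add at most $\beta_k/k$ pairs at each state.

Next fix a source and a round. Suppose that the group of this source is chosen, and that the source is still in an active group afterwards. Then its group was merged into an active group that was at least as large, so its size has at least doubled. An inactive group remains inactive for the rest of the round. Hence the source takes part in at most $\ell$ light steps of the round.

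Fix a state $q$, and let $\mathcal F$ consist of the sets $K$ such that $(q,K)$ is added in a light step. Given $K\in\mathcal F$, choose a source above $(q,K)$. By $(*)$, each member of $\mathcal F$ of size $j$ contained in $K$ comes from a light step of round $j$ in which this source takes part. Each step contributes one set, so there are at most $\ell$ such members.

Delete $e$ from all members of $\mathcal F$ and apply Lemma 4 with $N=k-1$. Since $2^N\exp(-N/8)=O(\beta_k/k)$, we obtain $|\mathcal F|\le(1+O(\ell/k))\beta_k$. Adding the pairs from heavy steps gives the result. ∎

**Theorem 6.**

1. *From every almost-sure winning state of an MEMDP with $n$ states, $k$ environments and a parity objective, some pure controller wins almost surely and has width at most*
$$\min\Big\{k2^{k-1},\ \Big(1+O\Big(\frac{\log(nk)}k\Big)\Big)\mu_k\Big\}.$$
2. *There is an almost-sure winning MEMDP with $O(k^2)$ states, $k$ environments and a reachability objective in which every pure controller that wins with probability greater than $1-4^{-k}$ has width at least $\mu_k$.*
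3. *Let $k\to\infty$ with $k^2=o(n)$ and $n=2^{o(k)}$. The worst-case memory required by pure almost-sure winning strategies, for parity or for reachability, is*
$$(1+o(1))\;n\,\sqrt{\frac k{2\pi}}\;2^k .$$

*Proof.* For (1), apply Lemma 3 to the plans $V_e$, which have at most $2^{k-1}$ pairs per state, or to the plans of Lemma 5. Item (2) is Lemma 1. The upper bound in (3) follows from (1), since memory is at most $n$ times the width. The lower bound follows from Lemma 2 with $N=(1-o(1))n$. ∎

## 4 Limit-Sure Winning

We turn to running time. We first lower the bound for limit-sure winning from $4^k$ to $2^k$, and then prove a conditional lower bound for both qualitative problems.

### 4.1 Characterization and Algorithm

The algorithm uses the sampling argument of [12, 5], arranged so that only one MDP is solved for each set of environments.

Let $L(K)$ be the set of limit-sure winning states of $M[K]$, and let $L(\varnothing)=Q$. Fix a nonempty $K\subseteq E$, and let $U=\bigcap_{e\in K}L(K\setminus\{e\})$. Then $L(K)\subseteq U\subseteq L(K')$ for every $K'\subsetneq K$. A state-action pair $(q,a)$ is *splitting* if the distributions $\delta_e(q,a)$, for $e\in K$, are not all equal.

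Define an MDP $M_K$ on $Q$ and two new sinks $\top$ and $\bot$. States outside $U$ lead to $\bot$. For $q\in U$ and $a\in A_q$, each transition $t=(q,a,q')$ with $K\cap K_t\ne\varnothing$ contributes the successor

- $q'$, if $K\subseteq K_t$;
- $\top$, if $K\not\subseteq K_t$ and $q'\in L(K\cap K_t)$;
- $\bot$, otherwise.

The distribution over these successors is uniform. A run of $M_K$ is winning if it reaches $\top$, or plays splitting pairs infinitely often, or stays in $Q$ and satisfies the original objective. This becomes a parity objective after inserting a state of priority 0 behind each splitting pair.

**Lemma 7.** *$L(K)$ is the set of states of $Q$ that are almost-sure winning in $M_K$.*

*Proof.* Suppose that a pure memoryless strategy $\tau$ wins almost surely from $q$ in $M_K$, and let $\varepsilon>0$. In $M[K]$, follow $\tau$ until one of the following events occurs, giving precedence to the first.

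- A transition $t$ with $K\not\subseteq K_t$ is observed. It corresponds to $\top$, because $\tau$ avoids $\bot$. Switch to a strategy that wins with probability at least $1-\varepsilon$ in $M[K\cap K_t]$.
- Some splitting pair has been played $N$ times. Among the distributions that the environments of $K$ assign to it, choose one closest to the empirical distribution. Let $K'\subsetneq K$ consist of the environments with this distribution. The current state is in $U$, so we can switch to a strategy that wins with probability at least $1-\varepsilon$ in $M[K']$.

In a fixed environment, the successive outcomes of each pair can be drawn in advance as an independent, identically distributed sequence. For large $N$, the probability that the first $N$ outcomes of some pair lead to a wrong choice is therefore at most $\varepsilon$.

If no switch occurs, the run almost surely ends in an end-component without splitting pairs. This is a bottom component of $M_K$ under $\tau$, so its least priority is even. The strategy thus wins with probability at least $1-2\varepsilon$, and $q\in L(K)$.

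Conversely, call an action at a state of $L(K)$ *allowed* if all its successors in $M_K$ lie in $L(K)\cup\{\top\}$. We claim that from every $q\in L(K)$, some path of allowed actions leads to an allowed splitting pair, or to an end-component of allowed actions with even least priority.

The claim suffices. Play allowed actions uniformly at random until such an end-component is entered, and then win inside it. If neither such an end-component nor $\top$ is reached, splitting pairs are almost surely played infinitely often.

Suppose that the claim fails at $q$, and fix any strategy from $q$ in $M[K]$. Up to the first action that is not allowed, histories have the same probabilities in all environments of $K$. The runs that use only allowed actions almost surely lose.

Choose $0<\varepsilon_0\le1$ such that, for every nonempty $K'\subseteq K$, all states outside $L(K')$ have value at most $1-\varepsilon_0$ in $M[K']$. An action that is not allowed has a transition $t$ to a state outside $L(K')$, where $K'=K\cap K_t\ne\varnothing$. This transition has probability at least $\nu$ in every environment of $K'$. After it, the losing probabilities in these environments sum to at least $\varepsilon_0$.

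Hence the losing probabilities from $q$, summed over $K$, are at least $\nu\varepsilon_0$ under every strategy. This contradicts $q\in L(K)$. ∎

### 4.2 Lower Bound

To obtain the base 2, a reduction from satisfiability can afford only one environment per variable, and not one per literal. We remove negative literals with Berkowitz's pseudo-complements [2].

**Lemma 8.** *From a Boolean circuit $C$ with $k$ inputs, one can construct in polynomial time an MEMDP with $k$ environments and a reachability objective, acyclic apart from its sinks, with the following property. If $C$ is satisfiable, the initial state is almost-sure winning. Otherwise it is not limit-sure winning.*

*Proof.* Identify assignments with subsets of $E$. If $C(E)$ is true, output a trivial winning instance. Otherwise write $C$ with binary AND and OR gates and with negations only at the inputs.

For $0\le r<k$, obtain a monotone circuit $C_r$ by replacing each literal $\neg x_i$ with a polynomial-size monotone circuit for the condition
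$$\sum_{j\ne i}x_j\ge r.$$
On an assignment $X$ with $|X|\le r$, this condition implies $\neg x_i$. If $|X|=r$, it is equivalent to $\neg x_i$. So $C_r(X)$ implies $C(X)$ when $|X|\le r$, and the two are equal when $|X|=r$.

In the MEMDP, the player first chooses $r$. She then names an environment $r$ times. Naming $i$ leads to $q_{\sf win}$ in environment $i$, and to the next step in all other environments.

The play then descends from the output gate of $C_r$. The player chooses the child of an OR gate, and a fair coin chooses the child of an AND gate. The constants true and false lead to $q_{\sf win}$ and $q_{\sf lose}$. An input $x_i$ leads to $q_{\sf lose}$ in environment $i$, and to $q_{\sf win}$ in the others.

Suppose that $X\ne E$ satisfies $C$. The player chooses $r=|X|$, names the elements of $X$, and keeps the play on true gates. An input $x_i$ is then reached only for $i\in X$, and in environment $i$ the play has already been won. So she wins with probability 1.

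Suppose that $C$ is unsatisfiable. A pure strategy determines $r$ and a set $X$ of named environments, with $|X|\le r<k$. The value $C_r(X)$ is false. Hence some path consistent with the strategy stays on false gates. It has probability at least $2^{-s}$ in every environment outside $X$, where $s$ bounds the depth of the circuits. It ends at the constant false or at an input $x_i$ with $i\notin X$, so it is lost in some environment outside $X$.

The losing probabilities therefore sum to at least $2^{-s}$. The same holds for randomized strategies, which here are mixtures of finitely many pure ones. Thus the value is less than 1. ∎

The Strong Exponential Time Hypothesis [9] states that for every $\gamma>0$ there is a clause width for which satisfiability with $k$ variables cannot be decided in time $O((2-\gamma)^k)$.

We also use a theorem of Williams [15]. Suppose that, for some superpolynomial function $g$, satisfiability of polynomial-size circuits $C$ with $k$ inputs can be decided in time $2^k|C|^{O(1)}/g(k)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

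**Theorem 9.** *The limit-sure problem for parity objectives is solvable in time $2^k|M|^{O(1)}$. For each of the limit-sure and almost-sure problems, even for reachability in acyclic MEMDPs:*

1. *an algorithm with running time $(2-\gamma)^k|M|^{O(1)}$, for some $\gamma>0$, would refute the Strong Exponential Time Hypothesis;*
2. *an algorithm with running time $2^k|M|^{O(1)}/k^{\omega(1)}$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Compute the sets $L(K)$ in order of increasing $|K|$ by Lemma 7. Each takes polynomial time. Items (1) and (2) follow from Lemma 8. ∎

## 5 The Gap Problem

For almost-sure winning, it is enough to keep one environment for each support of the transition function [5, Section 3.2]. This bounds the number of relevant environments in terms of the states and actions alone. We show that no rule for selecting environments gives such a bound for approximating the value, however long the selection is allowed to take.

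Let $\Gamma$ be a $d$-regular bipartite graph with $k$ vertices. Partition its edges into $d$ perfect matchings, and number the edges of each matching from 1 to $k/2$. The MEMDP $M_\Gamma$ has the vertices of $\Gamma$ as its environments. Its states are $q_0$, the two sinks, and $c_j,c'_j$ for $1\le j\le d$. In environment $v$ it behaves as follows.

- From $q_0$, the play moves to a uniformly random $c_j$.
- At $c_j$, the action *sample* leads to $c'_j$ with probability $i/k$, where $i$ is the number of the edge at $v$ in the $j$-th matching. Otherwise it stays at $c_j$. From $c'_j$ the play returns to $c_j$.
- At $c_j$, the actions *left* and *right* lead to $q_{\sf win}$ if $v$ lies on the named side of $\Gamma$, and to $q_{\sf lose}$ otherwise.

So the player can learn a random edge at the true vertex, but cannot tell its two endpoints apart.

For a nonempty set $S$ of vertices, let $\mathrm{edges}(S)$ be the number of edges inside $S$, and let
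$$\mathrm{dens}(S)=\max_{\varnothing\ne S'\subseteq S}\frac{\mathrm{edges}(S')}{|S'|}.$$

**Lemma 10.** *For every nonempty set $S$ of vertices, $\mathrm{Val}(M_\Gamma[S])=1-\mathrm{dens}(S)/d$.*

*Proof.* Let $S'\subseteq S$ be nonempty, and let $\{u,v\}\subseteq S'$ be an edge of the $j$-th matching. From $c_j$, the environments $u$ and $v$ agree until a side is named, and they require different sides. Conditionally on entering $c_j$, their losing probabilities therefore sum to at least 1.

Summing over the edges inside $S'$, the losing probabilities of the environments in $S'$ add up to at least $\mathrm{edges}(S')/d$. This proves the upper bound on the value.

For the lower bound, we use a fractional version of Hakimi's orientation theorem [8]. Every set $F$ of edges inside $S$, with set of endpoints $V(F)$, satisfies $|F|\le\mathrm{dens}(S)\,|V(F)|$. By the max-flow min-cut theorem, each edge inside $S$ can divide one unit between its endpoints so that every vertex receives at most $\mathrm{dens}(S)$ in total.

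At $c_j$, the player samples long enough to identify the edge with error probability at most $\varepsilon$. If only one endpoint is in $S$, she names its side. If both are, she randomizes so that each endpoint loses with probability equal to its share of the edge. Every environment of $S$ then loses with probability at most $\mathrm{dens}(S)/d+\varepsilon$, and $\varepsilon>0$ is arbitrary. ∎

It remains to choose a graph in which every smaller set of vertices is sparser. By a theorem of Marcus, Spielman and Srivastava [11], for every $d\ge3$ there are arbitrarily large $d$-regular bipartite graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.

**Theorem 11.** *For every $d\ge3$ and infinitely many $k$, there is an MEMDP $M$ with $2d+3$ states, three actions, $k$ environments and a reachability objective such that $\mathrm{Val}(M)=1/2$ and the following holds. Every nonempty $S\subseteq E$ with $|S|\le(1-x)k$, where $0\le x<1$, satisfies*
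$$\mathrm{Val}(M[S])\ \ge\ \frac12+\Big(1-\frac{2\sqrt{d-1}}{d}\Big)\frac x2 .$$
*In particular, with nine states, $\mathrm{Val}(M[S])\ge\frac12+\frac x{35}$.*

*Proof.* Take $M=M_\Gamma$ for one of these graphs, and let $\lambda=2\sqrt{d-1}$. The whole graph has density $d/2$, so $\mathrm{Val}(M)=1/2$ by Lemma 10.

Let $S'\subseteq S$ have $sk$ vertices. Decompose its indicator vector into a constant vector and a vector orthogonal to it. Their squared norms are $s|S'|$ and $(1-s)|S'|$. Since $s\le1-x$, we obtain
$$2\,\mathrm{edges}(S')\le\big(ds+\lambda(1-s)\big)|S'|\le\big(d-(d-\lambda)x\big)|S'|.$$
Lemma 10 gives the stated bound. For $d=3$, the coefficient of $x$ is $\frac12-\frac{\sqrt2}3>\frac1{35}$. ∎

The bound is essentially optimal for large $d$ and small $x$. By [4, Theorem 7], the value of an MEMDP with a parity objective is the infimum, over priors on $E$, of the optimal average winning probability. This probability is continuous in the prior, so the infimum is attained. Discard the $\lfloor xk\rfloor$ lightest environments of a minimizing prior. The remaining set $S$ has prior mass at least $1-x$, so $\mathrm{Val}(M[S])\le\mathrm{Val}(M)/(1-x)$. For $\mathrm{Val}(M)=1/2$, this is $\frac12+\frac x2+O(x^2)$.
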